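\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\kc}{k_{\mathrm{cr}}}

\begin{document}

\title{Sideslip in Underactuated Source Seeking:\\ Critical Gain and Isoperimetric Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which sources a boat can find when it turns under a constant yaw torque and its surge force is the measured signal multiplied by a gain and a fast sinusoid. The boat has diagonal inertia and diagonal linear damping. The signal is smooth, nonnegative and radially unbounded, with one critical point, and need not be convex. For small torque, each level curve has an explicit critical gain, determined by its integrated radius of curvature and by the flux of the signal gradient through it. A boat released from rest in a sublevel set settles in any prescribed neighborhood of the source, with arbitrarily small overshoot, if the gain is subcritical at every level in the set. This property fails if the gain is supercritical at one level. Only convex level curves have a finite critical gain, and the isoperimetric inequality gives a lower bound that is attained exactly by circles. A published claim of semi-global convergence at small torque and arbitrary gain is thereby shown to be false. We also prove that the averaged system converges globally for every positive torque under two-sided Hessian bounds whose upper constant is sharp, and converges from any compact set, at any gain, if the torque is large enough.
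\end{abstract}

\begin{IEEEkeywords}
Extremum seeking, underactuated vehicles, sideslip, symmetric product approximation, isoperimetric inequality.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}
Source seeking steers a vehicle to the minimum of an unknown signal $\rho$ using only the value of $\rho$ at the vehicle. For a boat without a side thruster, Wang et al.~\cite{wang2023} proposed and tested a particularly simple seeker. The yaw torque is a constant $c$, and the surge force is $(k/\varepsilon)\cos(t/\varepsilon)\rho$. On average, this force is the component along the heading of a potential force that points downhill.

For a wheeled vehicle the remaining component does no work, because the wheels prevent lateral motion. A boat, however, slips toward the outside of each turn. When it turns around the source, it slips uphill, and the seeker does not resist. Descent and sideslip therefore compete, and it is natural to ask which signals and gains allow descent to win. We show that for a slowly turning boat the answer is given by two integrals over the level curves of $\rho$.

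\subsection{Related Results}
We group the closest results according to how they treat lateral motion.

\textit{Seekers Without Unactuated Sideslip.}
Tuning the forward motion of a steadily turning unicycle goes back to \cite{zhang2007}, and was analyzed by Lie bracket averaging in \cite{durr2013}. The symmetric product approximation of \cite{bullo2002} led to seekers for force-controlled unicycles \cite{suttner2019,suttner2020} and fully actuated mechanical systems \cite{suttner2021}. Later work treats signals with local extrema \cite{suttner2023} and torque tuning with a lateral sensor \cite{wang2026}. In these models the lateral velocity is either zero or actuated, so the competition described above does not occur.

\textit{Seekers With Sideslip.}
Theorem~3 of \cite{wang2023} asserts that the boat seeker has semi-global practical uniform asymptotic stability (SPUAS) for small $c$ and every $k>0$. That paper remains the reference for source seeking with this model; see \cite{wang2026,pettersen2026}. We show that the assertion is false, already for $\rho(p)=|p|^2$. The averaged model derived in \cite{wang2023} is correct and is our starting point. We know of no earlier work that identifies a gain limit for this seeker.

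\textit{State Feedback With Sideslip.}
Pettersen and Krsti\'c \cite{pettersen2026} introduced a velocity-dependent point of a vessel that moves exactly as a unicycle. They stabilize a known pose by state feedback, with Lyapunov functions that contain the squared distance of this point from its target and the squared linear momentum. We use the same point in Theorem~\ref{thm:any}, where the potential is general and is sensed at the hull.

\subsection{Main Contributions}
The results hold for the model and the signals of Section~\ref{sec:problem}. The dither is always chosen fast enough after the other parameters are fixed.
\begin{enumerate}[1)]
\item We determine, up to the borderline case of equality, the gains for which a slowly turning boat descends to the source from rest everywhere in a given sublevel set (Theorem~\ref{thm:main}). The threshold at level $h$ is
\[
\kc(h)^2=\frac{2d_1d_2}{h}\,
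\frac{\oint_{\rho=h}|\kappa|^{-1}\dd s}{\oint_{\rho=h}|\nabla\rho|\dd s},
\]
where $d_1,d_2$ are the surge and sway damping coefficients and $\kappa$ is the curvature of the level curve. It does not depend on the inertia. No convexity or nondegeneracy is assumed. On levels of positive curvature we also obtain a scalar equation for the descent or ascent (Theorem~\ref{thm:drift}).

\item We bound $\kc$ from below by the isoperimetric inequality (Proposition~\ref{prop:iso}). In particular, $k^2\Delta(\rho^2)<8d_1d_2$ suffices for descent from rest at small torque, and the constant is sharp.

\item We give a counterexample to the stability claim of \cite{wang2023} for every $k,c>0$ (Proposition~\ref{prop:circle}), and two replacements that allow arbitrary initial velocities. The claim holds for every $c>0$ if $k^2\nabla^2(\rho^2)<4d_1d_2I$ and a lower Hessian bound holds (Theorem~\ref{thm:any}). Practical convergence from a given compact set holds for every $k>0$ if $c$ is \emph{large} enough (Theorem~\ref{thm:large}).
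\end{enumerate}

\subsection{Outline}
Section~\ref{sec:problem} states the problem and introduces the critical gain. Section~\ref{sec:slow} gives the counterexample and two estimates for slow turning. Section~\ref{sec:results} proves the theorems. Section~\ref{sec:examples} evaluates the thresholds for a particular boat, and Section~\ref{sec:conclusions} concludes. The Appendix contains the averaging step.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and for the measure of a set, $\nabla^2$ for the Hessian, and $\Delta$ for the Laplacian. Matrix inequalities are in the sense of quadratic forms. Headings are taken modulo $2\pi$, and
\[
e=[\cos\theta,\ \sin\theta]^\top,\qquad n=[-\sin\theta,\ \cos\theta]^\top .
\]
The constant $C$ may change from line to line. Neither $C$ nor the constants in $O(\cdot)$ depend on the torque, on $\varepsilon$, or on the particular solution considered.

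\section{Problem Statement}\label{sec:problem}

\subsection{Model of the Vehicle and the Seeker}
Let $p\in\R^2$ be the position, $\theta$ the heading, and $v_x,v_y,\omega$ the surge, sway and yaw velocities. The boat of \cite[Section~V]{wang2023}, in closed loop with the seeker proposed there, is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot p&=v_xe+v_yn,\qquad \dot\theta=\omega,\\
m_1\dot v_x&=m_2v_y\omega-d_1v_x+\frac{k}{\varepsilon}\cos\Big(\frac{t}{\varepsilon}\Big)\rho(p),\\
m_2\dot v_y&=-m_1v_x\omega-d_2v_y,\\
m_3\dot\omega&=(m_1-m_2)v_xv_y-d_3\omega+c .
\end{aligned}
\end{equation}
All of $m_i,d_i,k,c,\varepsilon$ are positive. The nominal turning rate is $\Omega\coloneqq c/d_3$. A solution starts \emph{from rest} if $v_x=v_y=\omega=0$ at $t=0$.

\subsection{Control Objective}
Throughout, $\rho:\R^2\to[0,\infty)$ is smooth and radially unbounded, and it has exactly one critical point $p^\star$. Thus $\rho^\star\coloneqq\rho(p^\star)$ is its minimum. For $h>\rho^\star$, let
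\[
\Gamma_h=\{\rho=h\},\qquad S_h=\{\rho\le h\}.
\]
The set $\Gamma_h$ is a finite union of smooth Jordan curves. Each encloses an extremum of $\rho$, hence $p^\star$. Two such curves would bound an annulus containing another extremum. Therefore $\Gamma_h$ is a single curve, and it bounds $S_h$.

\begin{definition}[Slow spin]
A statement holds \emph{for slow spin} if there exists $\hat c>0$ such that, for each $c\in(0,\hat c)$, there exists $\hat\varepsilon>0$ for which the statement holds for all $\varepsilon\in(0,\hat\varepsilon)$.
\end{definition}

\begin{definition}[Capture]\label{def:capture}
The gain $k$ \emph{captures} $S_{\bar h}$ if, for each $\delta>0$, the following holds for slow spin. Every solution of \eqref{eq:loop} that starts from rest in $S_{\bar h}$, with any heading, satisfies
\begin{equation}\label{eq:capture}
\sup_{t\ge0}\rho(p(t))\le\rho(p(0))+\delta,\qquad
\limsup_{t\to\infty}\rho(p(t))\le\rho^\star+\delta .
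\end{equation}
\end{definition}

Our first objective is to determine which gains capture which sets.

\subsection{Symmetric Product System}
The surge velocity contains an oscillation that does not vanish with $\varepsilon$. We remove it by using the variables
\begin{equation}\label{eq:X}
X=(p,\theta,u,v,\omega),\qquad
u=v_x-\frac{k}{m_1}\rho(p)\sin\frac{t}{\varepsilon},\qquad v=v_y .
\end{equation}
Define
\[
U=\frac{k^2\rho^2}{4m_1},\qquad U^\star=U(p^\star),\qquad
g=e^\top\nabla U,\qquad \lambda=n^\top\nabla U .
\]
The symmetric product system of \cite{wang2023}, which we also call the averaged system, is
\begin{equation}\label{eq:avg}
\begin{aligned}
\dot p&=ue+vn,\qquad\dot\theta=\omega,\\
m_1\dot u&=m_2v\omega-d_1u-g,\\
m_2\dot v&=-m_1u\omega-d_2v,\\
m_3\dot\omega&=(m_1-m_2)uv-d_3\omega+c .
\end{aligned}
\end{equation}
The desired motion is the compact set $\mathcal A=\{p=p^\star,\ u=v=0,\ \omega=\Omega\}$.

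\begin{proposition}\label{prop:avg}
Fix $k$ and $c$.
\begin{enumerate}[1)]
\item Let $\mathcal C$ be compact and $T,\delta>0$. There exists $\hat\varepsilon>0$ such that the following holds for all $\varepsilon<\hat\varepsilon$ and $t_0\ge0$. If a solution of \eqref{eq:avg} stays in $\mathcal C$ on $[t_0,t_0+T]$, then the solution of \eqref{eq:loop} with the same value of $X(t_0)$ stays within $\delta$ of it on this interval, in the variables \eqref{eq:X}.
\item Let $\mathcal A$ be asymptotically stable for \eqref{eq:avg}, let $\mathcal C$ be a compact subset of its basin, and let $\delta>0$. There exist $T,\hat\varepsilon>0$ such that, for $\varepsilon<\hat\varepsilon$, every solution of \eqref{eq:loop} with $X(t_0)\in\mathcal C$ satisfies $\operatorname{dist}(X(t),\mathcal A)\le\delta$ for all $t\ge t_0+T$.
\end{enumerate}
\end{proposition}

These facts are standard, and the Appendix recalls their proof. By the same argument, global asymptotic stability of $\mathcal A$ for \eqref{eq:avg} implies SPUAS for \eqref{eq:loop} in the variables \eqref{eq:X} \cite{moreau2000,durr2013}.

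\subsection{Critical Gain}
Orient $\Gamma_h$ counterclockwise, and let $s$ be its arclength and $\kappa$ its curvature. We call $h$ an \emph{oval level} if $\kappa>0$ everywhere on $\Gamma_h$.

\begin{definition}[Critical gain]
For $h>\rho^\star$, let
\begin{equation}\label{eq:kc}
\mathcal R(h)=\oint_{\Gamma_h}\frac{\mathrm ds}{|\kappa|}\in(0,\infty],\qquad
\mathcal F(h)=\oint_{\Gamma_h}|\nabla\rho|\dd s,\qquad
\kc(h)=\sqrt{\frac{2d_1d_2\,\mathcal R(h)}{h\,\mathcal F(h)}} .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:iso}
The map $\kc:(\rho^\star,\infty)\to(0,\infty]$ is continuous. It is finite exactly at the oval levels, and it is smooth there. Moreover,
\begin{equation}\label{eq:iso}
\kc(h)^2\ \ge\ 8d_1d_2\left(\frac1{|S_h|}\int_{S_h}\Delta(\rho^2)\dd p\right)^{-1},
\end{equation}
with equality if and only if $\Gamma_h$ is a circle.
\end{proposition}

\begin{proof}
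We have $\oint\kappa\dd s=2\pi$, so $\kappa$ vanishes somewhere on a level that is not oval. Since $\kappa$ is Lipschitz in $s$, it follows that $\mathcal R(h)=\infty$ there. Nearby level curves admit a common smooth parametrization. Hence $\mathcal F$ is smooth, the oval levels form an open set, and $\mathcal R$ is smooth on that set. By Fatou's lemma, $\mathcal R$ is lower semicontinuous, which gives continuity where $\mathcal R=\infty$.

The divergence theorem gives $\int_{S_h}\Delta(\rho^2)\dd p=2h\mathcal F(h)>0$. Thus \eqref{eq:iso} is equivalent to $\mathcal R(h)\ge2|S_h|$. For an oval of length $L$, the Cauchy--Schwarz and isoperimetric inequalities give
\[
2\pi\mathcal R(h)=\oint\kappa\dd s\oint\frac{\mathrm ds}{\kappa}\ \ge\ L^2\ \ge\ 4\pi|S_h|,
\]
with equality throughout exactly for circles.
\end{proof}

The inequality $\mathcal R\ge2|S_h|$ is classical; it is the planar case of the inequality of Ros \cite{ros1987}.

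In the proofs we label a level either by $h$ or by the value $\ell=k^2h^2/(4m_1)$ of $U$. Define
\begin{equation}\label{eq:Phi}
\Phi(\ell)\coloneqq d_1\mathcal R(h)-\frac{m_1}{d_2}\oint_{\Gamma_h}|\nabla U|\dd s
=\frac{h\mathcal F(h)}{2d_2}\big(\kc(h)^2-k^2\big).
\end{equation}
Thus $\Phi$ has the sign of $\kc-k$, and $\Phi=+\infty$ at levels that are not oval.

\section{Slow-Spin Approximations}\label{sec:slow}

\subsection{Motivational Example}
Let $U$ depend only on $r=|p|$. We look for solutions of \eqref{eq:avg} with constant $\omega\ne0$ and
\[
p=\alpha(m_1\omega e+d_2n),\qquad u=-\alpha d_2\omega,\qquad v=\alpha m_1\omega^2,\qquad\alpha>0 .
\]
The position then describes a circle with $r^2=\alpha^2(m_1^2\omega^2+d_2^2)$. The kinematic and sway equations hold identically. The surge and yaw equations reduce to
\begin{equation}\label{eq:circle}
\frac{m_1U'(r)}{r}=d_1d_2+m_1m_2\omega^2,\qquad
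c=d_3\omega+(m_1-m_2)m_1d_2\alpha^2\omega^3 .
\end{equation}

\begin{proposition}\label{prop:circle}
Let $\rho(p)=|p|^2$. For all $k,c>0$, system \eqref{eq:avg} has a periodic solution with $|p(t)|\equiv r>0$. Consequently, the conclusion of \cite[Theorem~3]{wang2023} fails for this signal for all $k,c>0$.
\end{proposition}

\begin{proof}
Here $m_1U'(r)/r=k^2r^2$, so the first equation in \eqref{eq:circle} holds with
\[
\alpha^2=\frac{d_1d_2+m_1m_2\omega^2}{k^2(d_2^2+m_1^2\omega^2)} .
\]
This function of $\omega$ is even and has a positive limit at infinity. The right side of the second equation is therefore continuous, odd and unbounded in $\omega$. It takes each value $c>0$ at some $\omega\ne0$.

The attractivity required in \cite[Definition~3]{wang2023} would give a time $T$, independent of $\varepsilon$, at which the corresponding solution of \eqref{eq:loop} satisfies $|p(T)|\le r/2$ for all small $\varepsilon$. By Proposition~\ref{prop:avg}, however, $|p(T)|\to r$ as $\varepsilon\to0$.
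\end{proof}

The proof in \cite{wang2023} weakens the sway coupling by decreasing $c$ and then applies a small-gain theorem. But the rate of descent also vanishes with $c$. We show next that both effects are of order $c^2$.

\subsection{Motion Near Oval Levels}
Put $v=\Omega a$ and $\omega=\Omega(1+b)$. Then \eqref{eq:avg} becomes
\begin{equation}\label{eq:scaled}
\begin{aligned}
\dot p&=ue+\Omega an,\qquad\dot\theta=\Omega(1+b),\\
m_1\dot u&=-d_1u-g+m_2\Omega^2(1+b)a,\\
m_2\dot a&=-d_2a-m_1(1+b)u,\\
m_3\dot b&=-d_3b+(m_1-m_2)ua .
\end{aligned}
\end{equation}
This system is smooth in $\Omega$, also at $\Omega=0$. A start from rest corresponds to $(u,a,b)=(0,0,-1)$. Let $\chi=[g,u,a,b]^\top$, and write $U(t)$ for $U(p(t))$.

\begin{proposition}\label{prop:turn}
Let $\mathcal I$ be a compact interval of oval levels of $U$. There exist $r_0,B,C>0$ such that the following holds for all small $\Omega>0$, with $T=2\pi/\Omega$. If a solution of \eqref{eq:scaled} has $U(0)=\ell\in\mathcal I$ and $|\chi(0)|\le r_0$, then it stays in a fixed compact set on $[0,T]$, and
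\begin{equation}\label{eq:turn1}
\max_{t\in[0,T]}|U(t)-\ell|\le C\big(|\chi(0)|^2+\Omega\big),\qquad|\chi(T)|\le B\Omega .
\end{equation}
If in addition $|\chi(0)|\le2B\Omega$, then
\begin{equation}\label{eq:turn2}
|U(T)-\ell+\Omega\Phi(\ell)|\le C\Omega^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal I'$ be a compact interval of oval levels that contains $\mathcal I$ in its interior. Set $H=e^\top\nabla^2U\,e$. Where $g=0$, the heading is tangent to the level curve, and
\begin{equation}\label{eq:tangent}
H=\kappa|\nabla U|,\qquad|\lambda|=|\nabla U| .
\end{equation}
Hence, for small $r_1$, the function $H$ is positive on the compact set $\mathcal N=\{U\in\mathcal I',\ |\chi|\le r_1\}$.

Since $\dot g=Hu+\Omega\lambda+\Omega(a\,e^\top\nabla^2U\,n+b\lambda)$, we have on $\mathcal N$
\[
\dot\chi=A(H)\chi+\Omega\lambda\begin{bmatrix}1\\0\\0\\0\end{bmatrix}+O(|\chi|^2+\Omega^2),\qquad
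A(H)=\begin{bmatrix}
0&H&0&0\\
-\frac1{m_1}&-\frac{d_1}{m_1}&0&0\\
0&-\frac{m_1}{m_2}&-\frac{d_2}{m_2}&0\\
0&0&0&-\frac{d_3}{m_3}
\end{bmatrix}.
\]
The matrix $A(H)$ is Hurwitz. The first two terms on the right cancel at
\[
\chi^\circ=\frac{\Omega\lambda}{H}\Big[d_1,\ -1,\ \frac{m_1}{d_2},\ 0\Big]^\top .
\]
Let $\xi=\chi-\chi^\circ$. Both $\dot H$ and $\dot\lambda$ are $O(|\xi|+\Omega)$, so $\dot\xi=A(H)\xi+O(|\xi|^2+\Omega^2)$. Let $\Pi(H)>0$ solve $A^\top\Pi+\Pi A=-I$. Then
\[
\frac{\mathrm d}{\mathrm dt}\,\xi^\top\Pi\xi\le-|\xi|^2+C(|\xi|+\Omega)|\xi|^2+C\Omega^2|\xi| .
\]
After decreasing $r_1$ and $\Omega$, the second term is at most $|\xi|^2/2$. Therefore, for some $\nu>0$,
\begin{equation}\label{eq:xi}
|\xi(t)|\le C\big(|\xi(0)|\exp(-\nu t)+\Omega^2\big)
\end{equation}
as long as the solution is in $\mathcal N$. Also,
\begin{equation}\label{eq:Udot}
\dot U=gu+\Omega\lambda a=O(|\xi|^2+\Omega^2).
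\end{equation}
Integration gives the first bound in \eqref{eq:turn1}, up to the exit time from $\mathcal N$. For small $r_0$ and $\Omega$, this bound and \eqref{eq:xi} rule out an exit before time $T$. The second bound follows from \eqref{eq:xi}, with $B=1+\max_{\mathcal N}|\chi^\circ|/\Omega$.

Now let $|\chi(0)|\le2B\Omega$. Then $\xi(0)=O(\Omega)$, and \eqref{eq:xi}--\eqref{eq:Udot} give
\begin{equation}\label{eq:Udot2}
\dot U=-\Omega^2\Big(\frac{d_1\lambda^2}{H^2}-\frac{m_1\lambda^2}{d_2H}\Big)+O\big(\Omega^2\exp(-\nu t)+\Omega^3\big).
\end{equation}
On $[0,T]$, each of $U-\ell$, $g$ and $\theta-\theta(0)-\Omega t$ is $O(\Omega)$. For each heading, the equations $U=\ell$, $g=0$ have exactly two solutions $p$, and the Jacobian determinant of $(U,g)$ with respect to $p$ equals $-\lambda H\ne0$ there. Hence $p(t)$ is within $O(\Omega)$ of a continuously chosen point of the oval at which the tangent line has direction $\theta(0)+\Omega t$. This point travels once around the oval, with $\kappa\dd s=\Omega\dd t$. By \eqref{eq:tangent}, integration of \eqref{eq:Udot2} yields
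\[
U(T)-\ell=-\Omega\oint\Big(\frac{d_1}{\kappa^2}-\frac{m_1|\nabla U|}{d_2\kappa}\Big)\kappa\dd s+O(\Omega^2),
\]
which is \eqref{eq:turn2}.
\end{proof}

\begin{remark}
A slowly turning boat thus moves \emph{along} the level curves. The first term of $\Phi$ accounts for the energy lost to surge damping in one turn, and the second for the energy gained by slipping outward. On a given curve only the second term depends on $k$, which explains why a large gain is harmful.
\end{remark}

\subsection{Descent Through Arbitrary Levels}
The preceding argument breaks down where the curvature vanishes, because $A(0)$ is not Hurwitz. To treat all levels at once, we pass to a weak limit in a dissipation inequality. This type of argument is familiar from vanishing-viscosity limits of gradient flows \cite{agostiniani2017}.

Let $Y=m_2a^2+m_3b^2$. Along \eqref{eq:scaled},
\[
\tfrac12\dot Y=-d_2a^2-d_3b^2-(m_1+m_2b)ua .
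\]
Young's inequality gives
\begin{equation}\label{eq:Y}
\dot Y\le-\gamma_0Y+C_0u^2(1+Y),\qquad
\gamma_0=\min\Big\{\frac{d_2}{m_2},\frac{d_3}{m_3}\Big\},\quad
C_0=\frac{m_1^2+m_2^2/m_3}{d_2}.
\end{equation}
For $\eta>0$, define
\[
E=U+\tfrac12m_1u^2+\eta\ln(1+Y),\qquad W=E+\Omega\frac{m_2}{d_2}\lambda a .
\]
The sublevel sets of $E$ are compact, and $W=E+O(\Omega)$ on each of them.

\begin{proposition}\label{prop:descent}
Let $U^\star<\ell_1<\ell_2$, and suppose that $\Phi>0$ on $[\ell_1,\ell_2]$. For each sufficiently small $\eta>0$, there exist $N\in\mathbb N$ and $\sigma,C>0$ such that the following holds for all small $\Omega>0$, with $T=2\pi N/\Omega$. Every solution of \eqref{eq:scaled} that starts in $\mathcal K=\{E\le\ell_2+1\}$ with $W(0)\le\ell_2$ satisfies
\begin{equation}\label{eq:des1}
E(t)\le\ell_2+\tfrac12,\qquad W(t)\le W(0)+C\Omega,\qquad t\in[0,T].
\end{equation}
If in addition $W(0)\ge\ell_1$, then
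\begin{equation}\label{eq:des2}
W(T)\le W(0)-\sigma\Omega .
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:iso}, the maximum of $k^2/\kc^2$ over the levels in $[\ell_1,\ell_2]$ is less than one. Take $\eta$ so small that $d'\coloneqq d_1-2C_0\eta$ exceeds $d_1$ times this maximum. Then $d'>0$ and
\begin{equation}\label{eq:margin}
d'\mathcal R-\frac{m_1}{d_2}\oint|\nabla U|\dd s>0
\end{equation}
on all these levels. Choose $N$ so that $2\pi N>\oint|\kappa|\dd s$ on all of them.

First, we derive the dissipation inequality. Direct differentiation gives
\[
\dot W=-d_1u^2-\Omega\frac{m_1}{d_2}\lambda u+\frac{\eta\dot Y}{1+Y}
+\Big[-\Omega\frac{m_1}{d_2}\lambda bu+m_2\Omega^2(1+b)au+\Omega\frac{m_2}{d_2}a\dot\lambda\Big].
\]
On $\mathcal K$ we have $\dot\lambda=O(|u|+\Omega)$, so the bracket is at most $C\Omega(u^2+Y+\Omega^2)$. Since $Y$ is bounded on $\mathcal K$, it follows from \eqref{eq:Y} that, for some $\gamma_1>0$ and all small $\Omega$,
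\begin{equation}\label{eq:diss}
\dot W\le-d'u^2-\Omega\frac{m_1}{d_2}\lambda u-\gamma_1Y+C\Omega^3\qquad\text{on }\mathcal K .
\end{equation}
Completing the square gives $\dot W\le C\Omega^2$. Together with $W=E+O(\Omega)$, this shows that the solution stays in $\mathcal K$ on $[0,T]$ and satisfies \eqref{eq:des1}.

Second, suppose that no $\sigma>0$ gives \eqref{eq:des2} for all small $\Omega$. Then there are $\Omega_j\to0$ and solutions with
\[
W_j(0)\to\ell\in[\ell_1,\ell_2],\qquad W_j(T_j)\ge W_j(0)-\Omega_j/j .
\]
Since $\dot W_j\le C\Omega_j^2$, the functions $W_j$ converge uniformly to $\ell$. Use the time $\tau=\Omega_jt\in[0,2\pi N]$, and put $w_j=u_j/\Omega_j$. Integration of \eqref{eq:diss} gives
\begin{equation}\label{eq:int}
\int_0^{2\pi N}\Big(d'w_j^2+\frac{m_1}{d_2}\lambda_jw_j+\frac{\gamma_1}{\Omega_j^2}Y_j\Big)\dd\tau\le\frac1j+C\Omega_j .
\end{equation}
The functions $\lambda_j$ are uniformly bounded. Hence $w_j$ is bounded in $L^2$, and $u_j,a_j,b_j\to0$ in $L^2$. The kinematics read
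\[
\frac{\mathrm dp_j}{\mathrm d\tau}=w_je(\theta_j)+a_jn(\theta_j),\qquad
\frac{\mathrm d\theta_j}{\mathrm d\tau}=1+b_j .
\]
Along a subsequence, $w_j\rightharpoonup w$ in $L^2$, and $\theta_j\to\theta_0+\tau$ and $p_j\to p$ uniformly. The limit $p$ is absolutely continuous, with $p'=w\,e(\theta_0+\tau)$. From $W_j\to\ell$ we obtain $U(p(\tau))\equiv\ell$. The surge equation gives $\int_0^\tau g_j=O(\Omega_j)$, so
\begin{equation}\label{eq:limit}
e(\theta_0+\tau)^\top\nabla U(p(\tau))\equiv0 .
\end{equation}
Since $\lambda_j\to\lambda$ uniformly, weak lower semicontinuity in \eqref{eq:int} yields
\begin{equation}\label{eq:lsc}
\int_0^{2\pi N}\Big(d'w^2-\frac{m_1}{d_2}|\nabla U(p)|\,|w|\Big)\dd\tau\le0 .
\end{equation}

Third, we identify the limit. Let $L$ be the length of the curve $\{U=\ell\}$. Parametrize it periodically by arclength $s\in\R$, with tangent angle $\phi(s)$, so that $\phi'=\kappa$. Lift $p$ to an absolutely continuous function $s(\tau)$ with $|s'|=|w|$. By \eqref{eq:limit}, the continuous function $\phi(s(\tau))-\theta_0-\tau$ takes values in $\pi\mathbb Z$, so it is constant. Hence $s(\cdot)$ is injective, therefore monotone, and $\kappa(s)s'=1$ almost everywhere.

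Let $J$ be the range of $s(\cdot)$. A change of variables gives
\[
\int_J|\kappa|\dd s=2\pi N,\qquad
\int_J\frac{\mathrm ds}{|\kappa|}=\int_0^{2\pi N}w^2\dd\tau<\infty .
\]
The first identity and the choice of $N$ imply $|J|>L$. The second then implies $\mathcal R<\infty$, so $\ell$ is an oval level. On an oval, the first identity gives $|J|=NL$. Thus the left side of \eqref{eq:lsc} equals $N$ times the left side of \eqref{eq:margin}, which is a contradiction.
\end{proof}

\begin{remark}\label{rem:transfer}
Both propositions carry over to \eqref{eq:loop}. Fix $\Omega$, and apply Proposition~\ref{prop:avg} with tolerance $\Omega^2$ in the variables of \eqref{eq:scaled}. For slow spin, and on every time interval of length $T$, the solutions of \eqref{eq:loop} then satisfy the same conclusions with a larger $C$ and three changes. In \eqref{eq:turn1}, $B$ becomes $2B$. In \eqref{eq:des1}, $1/2$ becomes $1$. In \eqref{eq:des2}, $\sigma$ becomes $\sigma/2$. The hypotheses are unchanged, so the estimates can be iterated indefinitely with one value of $\varepsilon$.
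\end{remark}

\section{Source Seeking With Sideslip}\label{sec:results}

\subsection{Small Torque}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:loop} with a signal as in Section~\ref{sec:problem}. Let $k>0$ and $\bar h>\rho^\star$.
\begin{enumerate}[1)]
\item If $k<\kc(h)$ for all $h\in(\rho^\star,\bar h]$, then $k$ captures $S_{\bar h}$.
\item If $k>\kc(h)$ for some $h\in(\rho^\star,\bar h]$, then $k$ does not capture $S_{\bar h}$.
\item If $\kc-k$ takes both signs on $(\rho^\star,\bar h]$, then there exist $h_+>h_->\rho^\star$ such that, for slow spin, some solution starting from rest in $S_{\bar h}$ satisfies $h_-\le\rho(p(t))\le h_+$ for all $t\ge0$.
\end{enumerate}
In particular, $k$ captures $S_{\bar h}$ if $k^2\Delta(\rho^2)<8d_1d_2$ on $S_{\bar h}$.
\end{theorem}

\begin{proof}
Let $\bar\ell$ be the level of $U$ that corresponds to $\bar h$.

1) By continuity of $\kc$, there is $\ell_2>\bar\ell$ such that $\Phi>0$ on $(U^\star,\ell_2]$. Take $\ell_1\in(U^\star,\bar\ell)$. Apply Proposition~\ref{prop:descent} and Remark~\ref{rem:transfer}, with $\eta\ln(1+m_3)<\ell_2-\bar\ell$ and with $\Omega$ so small that $\ell_1+C\Omega<\ell_2$. A solution from rest in $S_{\bar h}$ has
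\[
W(0)=E(0)=U(0)+\eta\ln(1+m_3)<\ell_2 .
\]
If $W(jT)\in[\ell_1,\ell_2]$, then $W$ decreases by at least $\sigma\Omega/2$ over the next interval of length $T$. If $W(jT)<\ell_1$, then $W((j+1)T)\le\ell_1+C\Omega$. By induction, the solution stays in $\mathcal K$ and
\[
W(jT)\le\max\{W(0),\ \ell_1+C\Omega\}\qquad\text{for all }j .
\]
Moreover, $W(jT)\le\ell_1+C\Omega$ for all large $j$. Since $U\le W+O(\Omega)$, estimate \eqref{eq:des1} gives
\[
\sup_{t\ge0}U(t)\le\max\{U(0)+\eta\ln(1+m_3),\ \ell_1\}+O(\Omega),\qquad
\limsup_{t\to\infty}U(t)\le\ell_1+O(\Omega).
\]
We obtain \eqref{eq:capture} by taking $\ell_1-U^\star$, then $\eta$, and then $\Omega$ small.

2) Call a pose \emph{tangent} if $g=0$. At $\Omega=0$, the solution of \eqref{eq:scaled} from rest at a tangent pose has constant $p$, with $g=u=a=0$ and $b=-\exp(-d_3t/m_3)$. Consider tangent poses whose levels $\ell$ lie in a compact subset of the interior of an interval $\mathcal I$ as in Proposition~\ref{prop:turn}. Let $r>0$ be small. Continuous dependence on $\Omega$ and Proposition~\ref{prop:avg} give a time $t_0$ at which, for slow spin, $|\chi|$ and $|U-\ell|$ are as small as desired, uniformly over these poses. Put $T=2\pi/\Omega$ and $t_1=t_0+T$. By \eqref{eq:turn1}, we can arrange that
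\[
|U(t)-\ell|<r\ \text{ on }[0,t_1],\qquad|\chi(t_1)|\le2B\Omega .
\]
By Proposition~\ref{prop:turn} and Remark~\ref{rem:transfer}, the values $U_j\coloneqq U(t_1+jT)$ then satisfy
\begin{equation}\label{eq:euler}
U_{j+1}=U_j-\Omega\Phi(U_j)+O(\Omega^2)
\end{equation}
as long as they remain in $\mathcal I$. Between consecutive sampling times, $U$ varies by $O(\Omega)$.

If $k>\kc(h)$, the corresponding level $\ell$ is oval and $\Phi(\ell)<0$. Choose $r$ so that $\Phi<0$ on $\mathcal I=[\ell-2r,\ell+2r]$, and start from a tangent pose at level $\ell$. By \eqref{eq:euler}, the sequence $U_j$ increases until it exceeds $\ell+2r$. This violates the first inequality in \eqref{eq:capture} for small $\delta$.

3) Since $\kc$ is continuous and is finite exactly at oval levels, there is an interval $J=[\ell_-,\ell_+]\subset(U^\star,\bar\ell]$ of oval levels with $\Phi(\ell_-)\Phi(\ell_+)<0$. Choose $r$ so that $\mathcal I=[\ell_--3r,\ell_++3r]$ consists of oval levels and $\Phi$ has no zero within $3r$ of $\ell_\pm$. Choose a tangent pose at each level $\ell\in J$, continuously in $\ell$, for example along a gradient line. For slow spin, the resulting sequences $U_j(\ell)$ satisfy $|U_0(\ell)-\ell|<r$ and \eqref{eq:euler}. Their steps are shorter than $r$ and, within $3r$ of $\ell_\pm$, have the sign of $-\Phi(\ell_\pm)$. It suffices to find one sequence that stays in $\mathcal I_1=[\ell_--2r,\ell_++2r]$.

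If $\Phi(\ell_-)<0<\Phi(\ell_+)$, the steps point inward near both ends of $\mathcal I_1$, and every sequence stays in $\mathcal I_1$.

In the opposite case, the steps point outward near both ends. Let $J_+$ and $J_-$ be the sets of $\ell\in J$ whose sequences first leave $\mathcal I_1$ above and below, respectively. These sets are disjoint, and $\ell_\pm\in J_\pm$. A sequence that first leaves above cannot have touched the lower endpoint, since its next step would have taken it out below. Each $U_j$ depends continuously on $\ell$, so $J_+$ is open in $J$. The same holds for $J_-$. Since $J$ is connected, some $\ell$ belongs to neither set.

The last assertion of the theorem follows from 1) and \eqref{eq:iso}.
\end{proof}

Individual solutions can be described more precisely. Start \eqref{eq:scaled} from rest with $\Omega=0$. The boat moves on a straight line, and the derivative of $U+m_1u^2/2$ is $-d_1u^2$. By the invariance principle, $u,g\to0$ and $U$ converges. By \eqref{eq:Y}, also $a,b\to0$. We call the limit $h_0$ of $\rho$ the \emph{landing level} of the initial pose. If $\rho$ is convex, then $h_0$ is the minimum of $\rho$ on the line through $p(0)$ with direction $e(\theta(0))$.

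\begin{theorem}\label{thm:drift}
Consider the solution of \eqref{eq:loop} from rest at a fixed pose with landing level $h_0$, and let $\delta>0$.
\begin{enumerate}[1)]
\item If $k<\kc$ on $(\rho^\star,\bar h]$ for some $\bar h>h_0$, then $\limsup_{t\to\infty}\rho(p(t))\le\rho^\star+\delta$ for slow spin.
\item Suppose that the solution of
\begin{equation}\label{eq:drift}
\frac{\mathrm dh}{\mathrm d\varsigma}=\frac{m_1\mathcal F(h)}{2\pi d_2}\Big(1-\frac{\kc(h)^2}{k^2}\Big),\qquad h(0)=h_0,
\end{equation}
exists among the oval levels on $[0,\bar\varsigma]$. Then there is $t_0$ such that, for slow spin,
\[
|\rho(p(t))-h(\Omega^2t)|\le\delta,\qquad t\in[t_0,\ \bar\varsigma/\Omega^2].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell_0$ correspond to $h_0$. By continuous dependence on $\Omega$ and Proposition~\ref{prop:avg}, for each $r>0$ there is $t_0$ such that, for slow spin,
\[
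|\chi(t_0)|<r,\qquad|U(t_0)-\ell_0|<r .
\]

In case 1), let $\ell_2>\ell_0$ correspond to $\bar h$, and choose $\ell_1$ and $\eta$ as before. For small $r$, the state at time $t_0$ lies in $\mathcal K$ and has $W<\ell_2$. The iteration in part 1) of the proof of Theorem~\ref{thm:main} applies from that time.

In case 2), equation \eqref{eq:drift} is equivalent to $\mathrm d\ell/\mathrm d\varsigma=-\Phi(\ell)/(2\pi)$ by \eqref{eq:Phi}. Let $\mathcal I$ be a compact interval of oval levels whose interior contains the range of this solution. After one turn, \eqref{eq:turn1} gives $|\chi|\le2B\Omega$, and $U-\ell_0=O(r+\Omega)$ throughout that turn. From then on \eqref{eq:euler} holds. It is the Euler scheme for the differential equation, with step $2\pi\Omega$ and local error $O(\Omega^2)$. The discrete Gronwall inequality gives $U(t)-\ell(\Omega^2t)=O(r+\Omega)$ on the stated interval. For small $r$ and $\Omega$, this keeps the iterates in $\mathcal I$ and proves the claim.
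\end{proof}

\subsection{Arbitrary Torque}
Replacing the Laplacian bound by a Hessian bound removes the restrictions on the torque and the initial velocity. Let $P=m_1ue+m_2vn$ be the linear momentum. Along \eqref{eq:avg},
\begin{equation}\label{eq:P}
\dot P=-(d_1u+g)e-d_2vn .
\end{equation}
The point $z=p+P/d_2$ is the zero-sideslip point of \cite{pettersen2026}.

\begin{theorem}\label{thm:any}
Suppose that, at every point of $\R^2$,
\begin{equation}\label{eq:hess}
0<4d_1d_2I-k^2\nabla^2(\rho^2)<\frac{16m_1m_2d_2^2}{(m_2-m_1)^2}\,I,
\end{equation}
where the second inequality is omitted if $m_1=m_2$. Then, for every $c>0$, the set $\mathcal A$ is globally asymptotically stable for \eqref{eq:avg}. Hence it is SPUAS for \eqref{eq:loop} in the variables \eqref{eq:X}. The constant $4d_1d_2$ in the first inequality cannot be increased.
\end{theorem}

\begin{proof}
Let $K=(d_1d_2/m_1)I-\nabla^2U$. Condition \eqref{eq:hess} says that $K>0$ and $(m_2-m_1)^2K<4m_2d_2^2I$. Consider
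\[
V=U(p)+\frac1{d_2}P^\top\nabla U(p)+\frac{d_1+d_2}{2m_1d_2}|P|^2 .
\]
Taylor's formula and $K>0$ give $V\ge U(z)+|P|^2/(2m_1)$. Thus $V-U^\star$ is positive definite and radially unbounded in $(p-p^\star,P)$. By \eqref{eq:P},
\begin{align*}
d_2\dot V&=d_2(gu+\lambda v)-g(d_1u+g)-d_2\lambda v+P^\top\nabla^2U\,\dot p
-(d_1+d_2)\Big(u(d_1u+g)+\frac{m_2d_2}{m_1}v^2\Big)\\
&=-(g+d_1u)^2-\frac{m_2d_2^2}{m_1}v^2-P^\top K\dot p,
\end{align*}
where we used $P^\top\dot p=m_1u^2+m_2v^2$. Put $\zeta=ue+\frac{m_1+m_2}{2m_1}vn$. The vectors $P/m_1$ and $\dot p$ equal $\zeta\pm\frac{m_2-m_1}{2m_1}vn$, respectively. Hence
\[
d_2\dot V=-(g+d_1u)^2-m_1\zeta^\top K\zeta-\frac{4m_2d_2^2-(m_2-m_1)^2n^\top Kn}{4m_1}\,v^2\le0,
\]
with equality only if $u=v=g=0$.

The error $\omega-\Omega$ obeys a stable linear equation with input $uv$. Therefore all solutions are bounded and $\mathcal A$ is stable. On a bounded complete solution with $\dot V\equiv0$, we have $\omega\equiv\Omega$ and $0=\dot g=\Omega\lambda$, so $p=p^\star$. The invariance principle gives global attractivity.

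For sharpness, take $\rho=(1+|p|^2)^{1/2}$, for which $\nabla^2(\rho^2)=2I$ and $m_1U'(r)/r=k^2/2$. If $2k^2>4d_1d_2$, the first equation in \eqref{eq:circle} has a root $\omega>0$ that is independent of $\alpha$. For small $\alpha>0$, the second equation defines a torque $c>0$. At that torque, \eqref{eq:avg} has a circular orbit.
\end{proof}

\begin{remark}
In Definition~\ref{def:capture}, the torque may depend on the accuracy $\delta$. This dependence can be removed from the ultimate bound in Theorem~\ref{thm:main}, part 1), if \eqref{eq:hess} holds at the single point $p^\star$. In that case $V$ shows that $\mathcal A$ is asymptotically stable for \eqref{eq:avg}, and that its basin contains all states with $(p,P)$ in a neighborhood of $(p^\star,0)$ that does not depend on $c$. For small $c$, iteration of Proposition~\ref{prop:descent} brings every solution of \eqref{eq:avg} from rest in $S_{\bar h}$ into this neighborhood. By Proposition~\ref{prop:avg}, the ultimate error of \eqref{eq:loop} then tends to zero with $\varepsilon$ at each such $c$.
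\end{remark}

\subsection{Large Torque}
Convergence at arbitrary gain is recovered by turning quickly.

\begin{theorem}\label{thm:large}
Let $\rho$ be as in Section~\ref{sec:problem}, let $k>0$, and let $\mathcal C$ be a compact set of states. There exists $\check c>0$ such that, for every $c>\check c$, the set $\mathcal A$ is asymptotically stable for \eqref{eq:avg} and its basin contains $\mathcal C$. Hence the solutions of \eqref{eq:loop} from $\mathcal C$ converge practically to $\mathcal A$, in the sense of Proposition~\ref{prop:avg}.
\end{theorem}

\begin{proof}
We use the usual Lyapunov function of a damped gradient system, with a correction from averaging in $\theta$. Put $G=\nabla U$ and $Z=[G^\top,P^\top]^\top$. Then
\[
\dot p=\mathsf MP,\qquad\dot P=-ee^\top G-\mathsf DP,\qquad
\mathsf M=\frac{ee^\top}{m_1}+\frac{nn^\top}{m_2},\qquad
\mathsf D=\frac{d_1ee^\top}{m_1}+\frac{d_2nn^\top}{m_2}.
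\]
The means over $\theta$ of $ee^\top$, $\mathsf M$ and $\mathsf D$ are $I/2$, $\mu I$ and $\nu I$, with $\mu,\nu>0$.

Let $\mathcal E=U-U^\star+\mu|P|^2$, and choose $R>0$ such that $\mathcal E\le R$ and $|\omega|\le R$ on $\mathcal C$. All estimates below are made on $\mathcal D=\{\mathcal E\le8R\}$. Taylor's formula at $p-G/L$, for a large fixed $L$, gives $U^\star\le U-|G|^2/(2L)$. Thus
\[
|Z|^2\le C\mathcal E,\qquad|\dot Z|\le C|Z|,\qquad|\dot{\mathcal E}|\le C\mathcal E .
\]
For $\beta>0$, we have
\[
\frac{\mathrm d}{\mathrm dt}\big(\mathcal E+\beta G^\top P\big)=Z^\top Q(\theta)Z+\beta P^\top\nabla^2U\,\mathsf MP,
\]
where $Q$ is a symmetric periodic matrix. Its mean $\bar Q$ satisfies
\[
Z^\top\bar QZ=-2\mu\nu|P|^2-\tfrac\beta2|G|^2-\beta\nu G^\top P
\le-(2\mu\nu-\beta\nu^2)|P|^2-\tfrac\beta4|G|^2 .
\]
Fix $\beta$ so small that $|\beta G^\top P|\le\mathcal E/4$ and, for some $\gamma>0$,
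\[
Z^\top\bar QZ+\beta P^\top\nabla^2U\,\mathsf MP\le-2\gamma|Z|^2 .
\]
Let $\Sigma(\theta)$ be a periodic primitive of $Q-\bar Q$. For $\omega>0$, define $\mathcal V=\mathcal E+\beta G^\top P-Z^\top\Sigma Z/\omega$. Then
\begin{equation}\label{eq:Vfast}
\dot{\mathcal V}\le-\Big(2\gamma-\frac C\omega-\frac{C|\dot\omega|}{\omega^2}\Big)|Z|^2 .
\end{equation}

Consider initial states with $\mathcal E\le R$ and $-R\le\omega\le2\Omega$. For large $\Omega$, these include $\mathcal C$ and a neighborhood of $\mathcal A$. As long as the solution is in $\mathcal D$, the yaw equation gives
\[
\omega(t)\ge\Omega\big(1-\exp(-d_3t/m_3)\big)-C,\qquad|\dot\omega|\le C\Omega .
\]
Put $t_1=\Omega^{-1/3}$, and let $\Omega$ be large. On $[0,t_1]$ we have $\mathcal E\le2\mathcal E(0)$. For $t\ge t_1$ we have $\omega\ge\Omega^{2/3}/C$. Hence $\mathcal E/2\le\mathcal V\le3\mathcal E/2$, and \eqref{eq:Vfast} gives $\dot{\mathcal V}\le-\gamma|Z|^2$.

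It follows that $\mathcal E(t)\le6\mathcal E(0)$, so the solution never leaves $\mathcal D$. Together with the yaw equation, this bound proves stability of $\mathcal A$. Finally, $Z$ is square integrable and $\dot Z$ is bounded, so $Z\to0$. Therefore $p\to p^\star$, $P\to0$ and $\omega\to\Omega$.
\end{proof}

\section{Examples}\label{sec:examples}
We evaluate the formulas for the boat simulated in \cite{wang2023}, for which
\[
m_1=1.412,\qquad m_2=1.982,\qquad d_1=3.436,\qquad d_2=12.99 .
\]

The first example is the signal used there, $\rho=(x-2)^2+0.5(y-3)^2+1$. An ellipse with semi-axes $a_1,a_2$ has
\[
\mathcal R=\frac1{a_1a_2}\int_0^{2\pi}\big(a_1^2\sin^2\varphi+a_2^2\cos^2\varphi\big)^2\dd\varphi
=\frac{\pi(3a_1^4+2a_1^2a_2^2+3a_2^4)}{4a_1a_2}.
\]
Here $a_2^2=2a_1^2$, so $\mathcal R=\frac{19}8|S_h|$. Also $\mathcal F=3|S_h|$ and $|S_h|=\sqrt2\,\pi(h-1)$. With $h_k=19d_1d_2/(12k^2)$, we obtain
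\[
\kc(h)^2=\frac{19d_1d_2}{12h}\approx\frac{70.67}{h},\qquad
\frac{\mathrm dh}{\mathrm d\varsigma}=\frac{3m_1}{\sqrt2\,d_2}\,\frac{(h-1)(h-h_k)}{h}.
\]
Let $k<8.4$, so that $h_k>1$, and release the boat from rest at a fixed pose. By Theorem~\ref{thm:drift}, its behavior for slow spin is decided by the line along its initial heading. If the line meets the open ellipse $\{\rho<h_k\}$, the boat settles in any prescribed neighborhood of the source. If the line misses the closed ellipse, the boat climbs past any prescribed level. By Theorem~\ref{thm:main}, some other solution from rest stays forever in a ring around the source.

The initial pose in \cite{wang2023} has $h_0=5.5$, for which $\kc(h_0)\approx3.58$. The gains simulated there are at most $1.5$. The reported convergence is consistent with our threshold, although we do not claim that the simulated torques are small enough for Theorem~\ref{thm:drift} to apply.

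The second example is the range to a beacon at depth $D>0$, namely $\rho=(|p-p^\star|^2+D^2)^{1/2}$. The level curves are circles and $\Delta(\rho^2)=4$. By Proposition~\ref{prop:iso},
\[
\kc(h)=\sqrt{2d_1d_2}\approx9.45
\]
at every level and every depth. Above this gain no sublevel set is captured, so the constant $8d_1d_2$ in Theorem~\ref{thm:main} is sharp. Below it, condition \eqref{eq:hess} holds, because $4d_1d_2\approx179$ while the constant on its right is about $2.3\times10^4$. The averaged system is then globally asymptotically stable for every $c>0$. The shifted passivity bound $c\le20.25$ of \cite{wang2023} is not needed.

\section{Conclusions}\label{sec:conclusions}
Sideslip limits the gain of the surge-tuned source seeker, and reducing the torque does not remove the limit. For a slowly turning boat released from rest, the limit at each level is the critical gain \eqref{eq:kc}. Only oval levels can obstruct the descent, and circles are the most restrictive for a given mean of $\Delta(\rho^2)$ over the enclosed region. The Hessian bounds \eqref{eq:hess} give convergence at every positive torque, and a large torque gives convergence from a given compact set at every gain. We have not decided the borderline case in which $k\le\kc$ at all levels with equality somewhere, and we have not determined the exact gain limit at a fixed intermediate torque.

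\appendices
\section{Proof of Proposition~\ref{prop:avg}}
1) Put $\psi=(k/m_1)\rho(p)\sin(t/\varepsilon)$. In the variables \eqref{eq:X}, system \eqref{eq:loop} reads
\begin{align*}
\dot p&=(u+\psi)e+vn,\qquad\dot\theta=\omega,\\
m_1\dot u&=m_2v\omega-d_1(u+\psi)-k\sin(t/\varepsilon)\,\nabla\rho^\top\big((u+\psi)e+vn\big),\\
m_2\dot v&=-m_1(u+\psi)\omega-d_2v,\\
m_3\dot\omega&=(m_1-m_2)(u+\psi)v-d_3\omega+c .
\end{align*}
This has the form $\dot X=f(X,t/\varepsilon)$, with $f$ smooth and $2\pi$-periodic in its second argument. The only oscillating term with nonzero mean is $-(k^2/m_1)\sin^2(t/\varepsilon)\,\rho\,e^\top\nabla\rho$, and its mean is $-g$. Hence the mean $\bar f$ of $f$ is the vector field \eqref{eq:avg}.

As in \cite[Section~10.4]{khalil2002}, let $F$ be a periodic primitive of $f-\bar f$ in the second argument. On a compact neighborhood of $\mathcal C$, the variable $\tilde X=X-\varepsilon F(X,t/\varepsilon)$ satisfies $\dot{\tilde X}=\bar f(\tilde X)+O(\varepsilon)$. Gronwall's inequality gives an error $O(\varepsilon)$ on $[t_0,t_0+T]$, uniformly in $t_0$. In this paragraph the constants may depend on $c$ and $T$.

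2) Choose $r\in(0,\delta)$ such that the closed $r$-neighborhood $\mathcal B$ of $\mathcal A$ lies in the basin and the solutions of \eqref{eq:avg} from $\mathcal B$ stay within $\delta/2$ of $\mathcal A$. Attraction is uniform on compact subsets of the basin. Hence the solutions of \eqref{eq:avg} from $\mathcal C\cup\mathcal B$ stay in a compact set and are within $r/2$ of $\mathcal A$ at some common time $T$. Apply 1) with tolerance $r/2$ on consecutive intervals of length $T$. The solution of \eqref{eq:loop} is in $\mathcal B$ at the times $t_0+jT$, $j\ge1$, and is within $\delta$ of $\mathcal A$ between these times.\hfill$\square$

\end{document}
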